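# The Accuracy Bound for Algebraic Privacy Preserving Association Rule Mining: A Counterexample and a Short Proof of a Sharp Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, and Zhao perturb each of $m$ transactions by projecting it on $k$ leading eigenvectors and rounding at a threshold $\tau$. Their main theorem bounds the error in itemset supports by $2.618\,\sigma_{k+1}^2/m$. We show that this statement is false, so it has no proof at full strength. We then give a short proof of a replacement. With exact eigenvectors, no added noise, and $0<\tau<1$, the support of an $h$-itemset falls by at most $\Lambda_h/((1-\tau)^2m)$ and rises by at most $\Lambda_h/(\tau^2m)$, where $\Lambda_h$ is the sum of the $h$ largest discarded eigenvalues. For every $h$ and $\tau$, both constants are optimal over all datasets and truncation levels.

## 1 Introduction

This paper concerns the accuracy of association rules [3] mined from perturbed data. We consider one data miner and many data providers, each of whom alters a single transaction before submitting it.

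Two kinds of alteration are relevant here. Randomization schemes [4, 5] insert and delete items by chance, and the miner then estimates the original supports. In the algebraic scheme of Zhang, Wang, and Zhao [1], each provider submits a rounded projection of its transaction, and the miner uses the resulting supports directly. Theorem 1 of [1] asserts an error bound for this scheme that is independent of both the itemset size and the rounding threshold. Its proof is deferred to a technical report [2], which we have not been able to consult. We know of no other proof and of no earlier counterexample.

Our aim was a simpler proof of that theorem. This aim cannot be met, because the theorem is false. We prove the following instead.

- The bound fails on a $3\times3$ dataset. It also fails for every other way of estimating supports from the projected data.
- For exact eigenvectors and no added noise, a corrected bound follows from a single count. It gives a bound of the original form, with a constant depending on the rounding threshold and the maximum transaction size.
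- The constants in the corrected bound for $h$-itemsets are optimal when the dataset and truncation level may vary.

We also give a counterexample to the privacy bound, Theorem 2 of [1], and a replacement for it.

The tools for the upper bound are classical. Counting rounding errors by their squared residuals is Chebyshev's inequality, and arguments of this type are standard in spectral data analysis [6, 7]. The eigenvalue estimate is a case of Ky Fan's maximum principle [8], which we prove in one line. Among related results, Neumann, Gemulla, and Miettinen [9] study rounded low-rank matrices, including the rounded singular value decomposition. Liberty, Mitzenmacher, Thaler, and Ullman [10] bound from below the size of any summary that preserves supports. We use no result of [9] or [10].

Sect. 2 describes the scheme and refutes the published accuracy bound. Sect. 3 proves the corrected bound and its optimality, and then treats privacy. Sect. 4 discusses noise and estimated eigenvectors, and Sect. 5 concludes.

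## 2 Approaches

We first fix the model and state the published bound. We then show what goes wrong with it and describe our approach.

### 2.1 Model of Data and Transactions

A dataset on items $a_1,\dots,a_n$ is a matrix $T\in\{0,1\}^{m\times n}$. We identify each row $t$ with the set of items it contains, and each item with its index. The support $supp(B)$ of an itemset $B$ is the fraction of rows containing $B$. An $h$-itemset is frequent if its support is at least a given threshold in $(0,1]$. The frequent $h$-itemsets form the family $L_h$.

A prime on a matrix or vector denotes transposition, and $\langle v\rangle_j$ is the $j$th entry of $v$. We write $I_r$ and $J_r$ for the $r\times r$ identity and all-ones matrices, $\mathbf 1_r$ for the all-ones column, and $e_j$ for a standard basis column. Norms are Euclidean for vectors and spectral for matrices.

Let $A=T'T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. We put $\lambda_i=0$ for $i>n$.

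### 2.2 Model of Perturbation

Fix a truncation level $k$ and a parameter $\rho_{\rm t}\in(0,1)$. Put $\tau=1-\rho_{\rm t}$ and $V_k=[v_1,\dots,v_k]$. A provider holding $t$ computes

$$\tilde t=tV_kV_k',\qquad R(t)=\{a_j:\langle\tilde t\rangle_j\ge\tau\}.$$

Each item outside $t$ may then be inserted as noise, with probability $\rho_{\rm m}$. We write $supp'(B)$ for the support of $B$ among the perturbed transactions.

In the protocol of [1], $V_k$ is estimated as the data arrive, while the theorems there are stated in terms of $A$ itself. Unless we say otherwise, $V_k$ is exact and $\rho_{\rm m}=0$. Sect. 4 returns to both assumptions.

Let $\tilde T=TV_kV_k'$ and $E=T-\tilde T$. Then

$$E'E=\sum_{i>k}\lambda_iv_iv_i'. \tag{1}$$

### 2.3 The Published Bound

**Definition 1** ([1]). *For itemsets $B$ of size $h$, the errors on false drops and on false positives are*

$$\rho_1=\max_{B\in L_h}\big(supp(B)-supp'(B)\big),\qquad \rho_2=\max_{B\notin L_h}\big(supp'(B)-supp(B)\big).$$

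*The degree of accuracy $\gamma$ is the largest of these errors over all $h\ge1$.*

Theorem 1 of [1] asserts that

$$\gamma\le 2.618\,\sigma_{k+1}^2/m. \tag{2}$$

There $\sigma_i$ is called the $i$th eigenvalue of $A$, so the *literal reading* is $\sigma_i=\lambda_i$. The notation also suggests the *singular value reading* $\sigma_i^2=\lambda_i$. We treat both.

### 2.4 Problems of the Published Bound

**Theorem 1.** *Let $n\ge3$, $\rho_{\rm t}\ge1/n$, $T=J_n-I_n$, and $k=1$. For all support thresholds and every $\rho_{\rm m}$, we have $\gamma=1$. Under both readings, the right side of (2) is $2.618/n<1$.*

*Proof.* The symmetric matrix $T$ has eigenvalue $n-1$ on $\mathbf 1_n$ and eigenvalue $-1$ on its orthogonal complement. Hence $\lambda_2=1$, $V_1V_1'=J_n/n$, and $\tilde T=(1-1/n)J_n$. Every entry of $\tilde T$ is at least $\tau$, so every $R(t)$ contains all items, and noise changes nothing. The set of all items has support $0$ before perturbation and $1$ after it. ∎

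Since $m=n$ is arbitrarily large, neither a larger absolute constant nor a lower bound on $m$ repairs (2).

One might instead change the rounding rule, or define $supp'$ directly from the real matrix $\tilde T$. The standard method of comparing two indistinguishable inputs shows that this fails too.

**Theorem 2.** *Let $h\ge4$ be even, $k=1$, and the support threshold for size $h$ be at most $1/2$. There are two datasets with $m=h$ and $\lambda_2=2$ with the following property. Any rule, possibly randomized, that computes $supp'$ from $\tilde T$, $V_1$, and the eigenvalues of $A$ has expected $\gamma\ge1/4$ on one of them. For $h\ge42$ this violates (2) under both readings.*

*Proof.* Let $T_0=[\,J_h-I_h,\ J_h-I_h\,]$. The matrix $T_0T_0'=2(J_h-I_h)^2$ has eigenvalues $2(h-1)^2,2,\dots,2$. Since $T_0'T_0\mathbf 1_{2h}=2(h-1)^2\mathbf 1_{2h}$, we may take $V_1=\mathbf 1_{2h}/\sqrt{2h}$, and every entry of $\tilde T_0$ equals $1-1/h$. Permuting the columns of $T_0$ therefore changes none of the inputs to the rule.

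The set $B$ of the first $h$ items has support $0$ in $T_0$. The first $h/2$ columns together with their copies form an $h$-itemset of support $1/2$. Permute these columns into the first $h$ positions to obtain $T_1$.

The estimate $supp'(B)$ has the same distribution for both datasets. We have $\gamma\ge supp'(B)$ on $T_0$ and $\gamma\ge1/2-supp'(B)$ on $T_1$, so the two expectations of $\gamma$ sum to at least $1/2$. The right side of (2) is at most $10.472/h$, which is less than $1/4$ for $h\ge42$. ∎

### 2.5 Our Approach

In these examples the residual $E$ has small spectral norm, but different items of an itemset are wrong in different rows. The errors in the $h$ columns therefore add up. Accordingly, we bound the sum of squares of those $h$ columns of $E$, and charge each miscounted transaction to one large entry among them.

## 3 Analysis of Accuracy and Privacy

We prove the corrected bound, show that its constants are optimal, and then consider the privacy metric.

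### 3.1 Upper Bound on the Support Error

Put $\Lambda_h=\lambda_{k+1}+\dots+\lambda_{k+h}$, so that $\Lambda_h\le h\lambda_{k+1}$.

**Theorem 3.** *With exact $V_k$, no noise, and $0<\tau<1$, every $h$-itemset $B$ satisfies*

$$supp(B)-supp'(B)\le\frac{\Lambda_h}{\rho_{\rm t}^2\,m},\qquad supp'(B)-supp(B)\le\frac{\Lambda_h}{\tau^2m}. \tag{3}$$

*Proof.* Suppose that $N_-$ transactions lose $B$ under $R$ and $N_+$ transactions gain it. A transaction that loses $B$ has a $1$ in some column of $B$ projected below $\tau$, so the corresponding entry of $E$ exceeds $\rho_{\rm t}$. A transaction that gains $B$ has a $0$ in some column of $B$ projected to at least $\tau$, so the corresponding entry of $E$ is at most $-\tau$. By (1),

$$\rho_{\rm t}^2N_-+\tau^2N_+\ \le\ \sum_{j\in B}\|Ee_j\|^2\ =\ \sum_{i>k}\lambda_iw_i,\qquad w_i=\sum_{j\in B}\langle v_i\rangle_j^2. \tag{4}$$

Orthonormality gives $0\le w_i\le1$ and $\sum_iw_i=h$. With $c=\lambda_{k+h}$,

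$$\sum_{i>k}\lambda_iw_i\le ch+\sum_{i>k}(\lambda_i-c)w_i\le ch+\sum_{i=k+1}^{k+h}(\lambda_i-c)=\Lambda_h.$$

Since $supp(B)-supp'(B)=(N_--N_+)/m$, both inequalities follow. ∎

For transactions of bounded size, this yields a bound of the same form as (2), valid for all itemset sizes at once.

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that every transaction has at most $\ell$ items. Then*

$$\gamma\le C\,\frac{\lambda_{k+1}}m,\qquad C=\ell\,\max\{\rho_{\rm t}^{-2},\tau^{-4}\}.$$

*In particular, (2) holds under the literal reading whenever $\lambda_{k+1}\ge C/2.618$.*

*Proof.* If the support of an $h$-itemset falls, the itemset lies in some $t$, so $h\le\ell$. If it rises, the itemset lies in some $R(t)$, so $h\tau^2\le\|\tilde t\|^2\le\|t\|^2\le\ell$. Now apply (3) with $\Lambda_h\le h\lambda_{k+1}$. ∎

### 3.2 Optimality of the Constants

The next result is not needed for the proof above. It shows that no more elaborate argument can improve the constants in (3).

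**Theorem 4.** *Let $h\ge1$, $0<\tau<1$, and $\varepsilon>0$. Each of the following holds for some dataset, some $k$ with $\lambda_k>\lambda_{k+1}$, and some $h$-itemset $B$:*

*(a) $supp(B)-supp'(B)=h/m$ and $\lambda_{k+1}\le\rho_{\rm t}^2+\varepsilon$;*

*(b) $supp'(B)-supp(B)=h/m$ and $\lambda_{k+1}\le\tau^2+\varepsilon$.*

*Thus neither constant in (3) can be reduced, even if $\Lambda_h$ is replaced by $h\lambda_{k+1}$.*

We use three standard facts about the singular values $s_1\ge s_2\ge\cdots$ of a matrix [11]:

- If $Z$ has rank at most $k$, then $s_{k+1}(T)\le\|T-Z\|$.
- Passing to a submatrix does not increase $s_k$.
- $\|E\|=s_{k+1}(T)=\sqrt{\lambda_{k+1}}$.

*Proof.* The idea is to make $h$ chosen entries project to just one side of the threshold. Take a rational $\theta=p/r\in(0,1)$ with $\theta\neq\tau$, and let $W=J_h-I_h+\theta I_h$.

*Step 1: a binary factorization of $W$.* The matrix $N=J_{r+1}-I_{r+1}$ has inverse $J_{r+1}/r-I_{r+1}$. Hence $b'N^{-1}e_{r+1}=\theta$ for $b=e_1+\dots+e_p$. The binary matrices

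$$F=[\,J_h-I_h,\ I_h\otimes b'\,],\qquad M=\begin{pmatrix}I_h&0\\0&I_h\otimes N\end{pmatrix},\qquad G=\begin{pmatrix}I_h\\I_h\otimes e_{r+1}\end{pmatrix}$$

therefore satisfy $FM^{-1}G=W$. Let $k=h(r+2)$ be the order of $M$.

*Step 2: the dataset.* In case (a), let $X=J_h$ and $d=1-\theta$. In case (b), let $X=J_h-I_h$ and $d=-\theta$. In both cases $X-W=dI_h$. For a large integer $q$, put

$$T=\begin{pmatrix}X&F\otimes\mathbf 1_q'\\G\otimes\mathbf 1_q&M\otimes J_q\end{pmatrix},$$

and let $B$ consist of the first $h$ items.

Let $Z$ be the same matrix with $W$ in place of $X$. It arises by repeating rows and columns of $\left(\begin{smallmatrix}W&F\\G&M\end{smallmatrix}\right)$, which has rank $k$ because $W=FM^{-1}G$. Consequently

$$s_{k+1}(T)\le|d|<1,\qquad s_k(T)\ge s_k(M\otimes J_q)=q\,s_k(M). \tag{5}$$

In particular, $\lambda_k>\lambda_{k+1}$ for large $q$.

*Step 3: the projection.* Fix $j\le h$ and let $q\to\infty$. Let $x$ be the column consisting of $h$ zeros followed by $(M^{-1}Ge_j)\otimes\mathbf 1_q/q$. Then $\|x\|=O(q^{-1/2})$ and $Tx=Ze_j=Te_j-de_j$.

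Let $Q$ be the orthogonal projection on the $k$ leading left singular vectors of $T$, so that $\tilde T=QT$. Then

$$\tilde Te_j-Ze_j=Q(Tx+de_j)-Tx=d\,Qe_j-Ex.$$

By (5), $\|Ex\|\le\|x\|\to0$, and

$$\|Qe_j\|\le\frac{\|T'e_j\|}{s_k(T)}\le\frac{\sqrt{h+kq}}{q\,s_k(M)}\to0.$$

Hence $\|\tilde Te_j-Ze_j\|\to0$.

*Step 4: rounding.* The entries of $Z$ lie in $\{0,\theta,1\}$, and none equals $\tau$. For large $q$, the first $h$ columns of $\tilde T$ therefore round exactly as those of $Z$ do. In these columns, the rows below the first $h$ are unchanged.

In case (a), choose $\theta<\tau$. The corner $J_h$ becomes $J_h-I_h$, so exactly $h$ transactions lose $B$, and $\lambda_{k+1}\le(1-\theta)^2$.

In case (b), choose $\theta>\tau$. The corner $J_h-I_h$ becomes $J_h$, so exactly $h$ transactions gain $B$, and $\lambda_{k+1}\le\theta^2$.

Taking $\theta$ close enough to $\tau$ completes the proof. ∎

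We can now say exactly how much of (2) survives under the singular value reading.

**Corollary 2.** *Fix $h$ and $\tau\in(0,1)$, with exact $V_k$ and no noise. The bound $\rho_1\le2.618\,\lambda_{k+1}/m$ holds for all datasets, truncation levels, and support thresholds if and only if $h\le2.618\,\rho_{\rm t}^2$. The same bound on $\rho_2$ holds if and only if $h\le2.618\,\tau^2$.*

*Proof.* Sufficiency follows from Theorem 3. For necessity, apply Theorem 4 with small $\varepsilon$. In case (a), $supp(B)>0$, so some threshold makes $B$ frequent. In case (b), $supp(B)<1$, so some threshold makes $B$ infrequent. ∎

Since $\min\{\rho_{\rm t},\tau\}\le1/2$, the two conditions never hold together. For every $\tau\in(0,1)$, the bound (2) thus fails already for single items. This also applies to the literal reading, because the examples have $\lambda_{k+1}<1$.

### 3.3 Privacy Metric

For this subsection, use one support threshold for all sizes. An item of $t$ then lies in no frequent subset of $t$ exactly when that item is itself infrequent. Let $S$ be the set of infrequent items, and assume that at least one of them occurs.

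**Definition 2** (after [1]). *The level of privacy $\delta$ is the fraction of pairs $(t,a_j)$ with $a_j\in t\cap S$ for which $a_j\in R(t)$.*

Theorem 2 of [1] asserts that

$$\delta\le1-\sqrt{\frac{\sigma_{k+1}^2+\dots+\sigma_n^2}{\sigma_1^2+\dots+\sigma_n^2}}.$$

This is also false. Take two transactions $\{a_1\}$ and one transaction $\{a_2,a_3,a_4\}$, with support threshold $1/2$ and $k=1$. The nonzero eigenvalues of $A$ are $3$ and $2$, and $v_1=(0,1,1,1)'/\sqrt3$. The third transaction is therefore submitted unchanged, and $\delta=1$. The asserted bound is less than $1$ under both readings.

The counting argument again gives a valid bound.

**Theorem 5.** *With exact $V_k$, $0<\tau<1$, a common support threshold, and $w_i=\sum_{j\in S}\langle v_i\rangle_j^2$,*

$$\delta\le\frac1{\tau^2}\cdot\frac{\sum_{i\le k}\lambda_iw_i}{\sum_{i\le n}\lambda_iw_i}.$$

*Proof.* The number of pairs in Definition 2 is $\sum_{j\in S}\|Te_j\|^2=\sum_{i\le n}\lambda_iw_i$. Each disclosed pair contributes at least $\tau^2$ to $\sum_{j\in S}\|\tilde Te_j\|^2=\sum_{i\le k}\lambda_iw_i$. ∎

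## 4 Implementation Issues

**Noise.** Noise only adds items, so the first inequality of (3) holds for every outcome of the noise. For the second, fix one missing item of $B$ in each transaction that does not contain $B$. For the transaction to gain $B$, that item must either be projected to at least $\tau$ or be inserted as noise. The count in (4) then gives, for each $h$-itemset,

$$\mathbb E[supp'(B)]-supp(B)\le\rho_{\rm m}+\frac{\Lambda_h}{\tau^2m}.$$

Theorem 5 is unaffected by noise, which touches only items outside $t$.

**Estimated eigenvectors.** The inequality in (4) uses no property of $V_k$. It remains true when the providers receive different estimates, with $E$ the matrix of their actual residuals $t-\tilde t$. We make no claim bounding those residuals by the eigenvalues of $A$.

Updating the estimate does not remove the counterexample of Theorem 1. If the miner starts from the exact $V_1$, it receives only all-ones rows. Their leading eigenvector is again $V_1$, so the guidance never changes.

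## 5 Final Remarks

The accuracy theorem of [1] is false under both readings of its notation, and no support estimator based on the projected data satisfies it. For exact eigenvectors and no noise, Theorem 3 replaces it with a bound that has optimal constants and follows from one count of squared residuals. These are worst-case results, and they do not contradict the experiments reported in [1].

Two questions remain. One is to find a spectral bound for the protocol in which $V_k$ is learned from perturbed data. The other is to determine the best constant in Corollary 1, since the datasets of Theorem 4 contain long transactions.

## References

1. N. Zhang, S. Wang, and W. Zhao, "A new scheme on privacy preserving association rule mining," in *Proc. PKDD*, LNAI 3202, 2004, pp. 484–495.
2. N. Zhang, S. Wang, and W. Zhao, "On a new scheme on privacy preserving association rule mining," Texas A&M University, Tech. Rep. TAMU/DCS/TR2004-7-1, 2004.
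3. R. Agrawal, T. Imielinski, and A. Swami, "Mining association rules between sets of items in large databases," in *Proc. ACM SIGMOD*, 1993, pp. 207–216.
4. A. Evfimievski, R. Srikant, R. Agrawal, and J. Gehrke, "Privacy preserving mining of association rules," in *Proc. ACM SIGKDD*, 2002, pp. 217–228.
5. S. J. Rizvi and J. R. Haritsa, "Maintaining data privacy in association rule mining," in *Proc. VLDB*, 2002, pp. 682–693.
6. Y. Azar, A. Fiat, A. Karlin, F. McSherry, and J. Saia, "Spectral analysis of data," in *Proc. ACM STOC*, 2001, pp. 619–626.
7. F. McSherry, "Spectral partitioning of random graphs," in *Proc. IEEE FOCS*, 2001, pp. 529–537.
8. K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Natl. Acad. Sci. USA*, vol. 35, pp. 652–655, 1949.
9. S. Neumann, R. Gemulla, and P. Miettinen, "What you will gain by rounding: Theory and algorithms for rounding rank," arXiv:1609.05034, 2016.
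10. E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman, "Space lower bounds for itemset frequency sketches," arXiv:1407.3740, 2014.
11. G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed. Johns Hopkins University Press, 1996.
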